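# A short proof of the two-component Gaussian approximation for sparse random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fixed nonzero signal measured through a $\gamma$-sparsified Gaussian matrix, with independent Gaussian noise. Ravazzi, Fosson, Bianchi and Magli bounded the Kolmogorov distance between the law of a measurement and a two-component Gaussian mixture model (2-GMM). This paper gives a short, self-contained proof of their theorem. By Jensen's inequality, a Gaussian scale mixture and the Gaussian of equal variance both lie above one explicit function whose mass is close to one when the mixed variances are concentrated. No Taylor expansion, derivative estimate or counting of subsets is needed. The argument also bounds the total variation distance, with an explicit constant.

Their noise-free consistency theorems are derived as well, from a single inclusion of events. The large system statements assume $\gamma\to0$, and one of them requires its error threshold to be well defined.

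**Keywords:** Compressed sensing, Sparsity estimation, Gaussian scale mixtures, Jensen's inequality, Sparse random matrices

## 1 Introduction

In compressed sensing, the number of measurements needed to recover a signal depends on the number $k$ of its nonzero entries, which is seldom known in advance. Sparse sensing matrices make it possible to estimate $k$ without recovery, because the probability that a row misses the support of the signal determines $k$.

Without noise, such rows produce zero measurements and can be counted. With noise, a measurement follows a mixture of up to $2^k$ Gaussians. Ravazzi, Fosson, Bianchi and Magli [1] replace this mixture by a 2-GMM, which they fit by expectation-maximization (EM). The result that justifies the replacement, [1, Theorem 5], is the main subject of this paper.

### 1.1 Related work

The estimator that counts zero measurements was proposed in [2] and analyzed in [1, Theorems 2–4]. Other approaches estimate a ratio of norms from dense projections [3], or fit a mixture to repeated measurements taken with a sparse binary matrix [4].

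In [1], the 2-GMM theorem is proved in three steps. Two moments of the random variance are computed by counting subsets of the support. The error function is then expanded to second order in the variance. Finally, its second derivative is maximized over both arguments.

The distance between a scale mixture and its parent distribution is a classical topic. Keilson and Steutel [5] identified kurtosis as a measure of normality, and uniform bounds were given by Heyde and Leslie [6], Hall [7] and Shaked [8]. For asymptotic expansions with $L^1$ error bounds, see [9].

The closest result known to us is due to Bobkov, Chistyakov and Götze ([10]; see also [11, Section 4]). If $Z$ is standard normal, $r\ge0$ is independent of $Z$, and $\mathbb E r^2=1$, then a weighted total variation distance between $rZ$ and $Z$ is at most $c\operatorname{Var}(r)$ for an absolute constant $c$. Together with a moment computation, this implies [1, Theorem 5], but the analytic work then lies in the cited estimate. In particular, neither the order of our bound nor the use of total variation is new. The best Gaussian approximation in $L^2$ is studied in [12].

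### 1.2 Our contribution

We replace the approximation step by a pointwise inequality. Let a random variance have arithmetic mean $a$ and harmonic mean $b$. Then the corresponding mixture density and the $\mathcal N(0,a)$ density both dominate

$$h(\zeta)=\frac{1}{\sqrt{2\pi a}}\,e^{-\zeta^2/(2b)} .$$

Since $h$ has mass $\sqrt{b/a}$, their total variation distance is at most $1-\sqrt{b/a}$. The 2-GMM theorem follows from this and the first two moments of a weighted Bernoulli sum.

The ingredients are standard. Bounding the logarithm of a mixture by Jensen's inequality is the variational bound behind EM [13], and the use of a common minorant goes back to Doeblin. Our contribution is to combine them into a proof of [1, Theorem 5]. We have not found the resulting lemma in the literature, but we have not examined the full texts of [5–10] and make no priority claim for it.

We also cover the noise-free results of [1]. There we keep the binomial concentration approach of [1], shorten it, and repair one statement.

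### 1.3 Outline of the paper

Section 2 fixes the notation and Section 3 describes the model. Section 4 states the noise-free results, and Section 5 states the main theorem. Section 6 compares the proof and its constants with those of [1], and Section 7 concludes. All proofs are in the Appendix. The proof of the main theorem does not use Section 4.

## 2 Preliminaries

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to an index set $S$, and

$$\phi(\zeta|v)=(2\pi v)^{-1/2}e^{-\zeta^2/(2v)}$$

for the $\mathcal N(0,v)$ density. Sums over $i\ne j$ run over ordered pairs.

### 2.2 Distances between densities

For probability densities $f$ and $g$, the Kolmogorov and total variation distances are

$$\|f-g\|_K=\sup_{t}\Big|\int_{-\infty}^t(f-g)\Big|,\qquad \|f-g\|_{TV}=\sup_{B\text{ Borel}}\Big|\int_B(f-g)\Big| .$$

If $f$ and $g$ are even, then $\int_{-\infty}^t(f-g)=\pm\frac12\int_{-|t|}^{|t|}(f-g)$, so

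$$\|f-g\|_K\le\tfrac12\|f-g\|_{TV}. \tag{1}$$

## 3 Measurement model: mathematical formulation

Fix $x\in\mathbb R^n$ with exactly $k\ge1$ nonzero entries, and let $\lambda$ and $\lambda_{\max}$ be their smallest and largest magnitudes. Let $0<\gamma<1$. The entries of $A\in\mathbb R^{m\times n}$ are independent, each being $\mathcal N(0,1/\gamma)$ with probability $\gamma$ and zero otherwise. We observe $y=Ax+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. Set

$$q=(1-\gamma)^k,\qquad p=1-q,\qquad \psi=\gamma k .$$

The overlap between the support of a row of $A$ and $\operatorname{supp}(x)$ equals a given set $S\subseteq\operatorname{supp}(x)$ with probability $p_S=\gamma^{|S|}(1-\gamma)^{k-|S|}$. Given this overlap, the measurement is a centered Gaussian with variance $\alpha_S=\sigma^2+\|x_S\|^2/\gamma$. Its density and the 2-GMM approximation of [1] are

$$f_k=\sum_{S\subseteq\operatorname{supp}(x)}p_S\,\phi(\cdot|\alpha_S),\qquad f_k^{\text{2-GMM}}=q\,\phi(\cdot|\sigma^2)+p\,\phi\Big(\cdot\,\Big|\,\sigma^2+\frac{\|x\|^2}{p}\Big).$$

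If $\sigma=0$, we read $\phi(\cdot|0)$ as the unit mass at zero. This component cancels in the difference of the two mixtures.

## 4 Method: noise-free setting

Let $\sigma=0$ and $m\ge2$, and let $\hat q$ be the fraction of zero measurements. The estimator of [1, 2] and its relative error are

$$\hat k=\frac{\log\hat q}{\log(1-\gamma)},\qquad e(\hat k,k)=\frac{|\hat k-k|}{k},$$

with $\hat k=\infty$ if $\hat q=0$. For $\rho>1/2$, put

$$u_\rho=\frac1q\sqrt{\frac{\rho\log m}{m}},\qquad \epsilon_\rho=\frac{\log(1-u_\rho)}{\log q}.$$

The threshold $\epsilon_\rho$ is defined only when $u_\rho<1$.

**Theorem 1.** *For every $\epsilon>0$,*

$$\mathbb P\big(e(\hat k,k)\ge\epsilon\big)\le2\exp\big(-2mq^2(1-q^\epsilon)^2\big), \tag{2}$$

*and for $0<\epsilon\le1$,*

$$\mathbb P\big(e(\hat k,k)\ge\epsilon\big)\le2\exp\big(-\tfrac38\epsilon^2mpq\big). \tag{3}$$

*If $u_\rho<1$, then $\mathbb P(e(\hat k,k)\ge\epsilon_\rho)\le2m^{-2\rho}$. For fixed $k$, $\gamma$ and $\rho>1/2$, almost surely $e(\hat k,k)<\epsilon_\rho$ for all large $m$.*

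This contains [1, Theorem 2]. We turn to the large system limit.

**Theorem 2.** *Let $k\to\infty$, with $m$ and $\gamma$ depending on $k$ and $\gamma\to0$. Assume one of the following:*

- *(a) $\psi\to\infty$ and $g(k)=\Omega(e^{2\psi})$;*
- *(b) $\psi=\Theta(1)$ and $g(k)\to\infty$;*
- *(c) $\psi\to0$ and $g(k)=\Omega(\psi^{-2(1+\delta)})$ for some $\delta>0$.*

*Then:*

1. *If $m\ge g(k)$, then $m\to\infty$ and $\mathbb P(e(\hat k,k)\ge m^{-1/8})\to0$. If also $m\ge k$, then $e(\hat k,k)\to0$ almost surely.*
2. *Suppose $m/\log m\ge g(k)$, and suppose that for some $\rho_0>1/2$ the threshold $\epsilon_{\rho_0}$ is defined for all large $k$. The latter is automatic in cases (b) and (c). Then $\epsilon_\rho\to0$ and $\mathbb P(e(\hat k,k)\ge\epsilon_\rho)\to0$ for every $\rho\in(1/2,\rho_0)$.*

**Remark 1.** Part 1 contains [1, Theorem 4], where we take the assumption $\gamma\to0$ to be inherited from [1, Theorem 3]. Part 2 is [1, Theorem 3] whenever the threshold in that statement exists.

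In case (a), the threshold need not exist. Take $\gamma=k^{-1/3}$ and $m/\log m\sim g(k)=e^{2\psi}$. Since $-\log q\ge\psi+k^{1/3}/2$, we get $u_\rho\to\infty$ for every $\rho$. Part 1 still gives consistency in this situation.

## 5 Method: noisy setting

### 5.1 2-GMM approximation

Define

$$\Delta=\frac1\gamma\sum_{i}x_i^4+\sum_{i\ne j}x_i^2x_j^2-\frac{\|x\|^4}{p},\qquad a=\sigma^2+\frac{\|x\|^2}{p},\qquad v_0=\sigma^2+\frac{\lambda^2}{\gamma}.$$

**Theorem 3 (main theorem).** *In the model of Section 3, for every $x\neq0$, $0<\gamma<1$ and $\sigma\ge0$,*

$$\big\|f_k-f_k^{\text{2-GMM}}\big\|_K\;\le\;\frac12\big\|f_k-f_k^{\text{2-GMM}}\big\|_{TV}\;\le\;\frac{\Delta}{4av_0}\;\le\;\frac{\gamma^2}{4\lambda^4}\,\Delta . \tag{4}$$

The outer inequality is [1, Theorem 5], with the absolute constant $C=1/4$.

### 5.2 Dependence on the matrix sparsity

The middle bound in (4) gives a refined form of [1, Corollary 1].

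**Corollary 1.** *Let $R=\lambda_{\max}/\lambda$, and let $P_2$ be the probability that a row of $A$ meets $\operatorname{supp}(x)$ in at least two positions. Then*

$$\big\|f_k-f_k^{\text{2-GMM}}\big\|_K\le\frac{R^2P_2+(R-1)^2p}{4}\le\frac{R^4}{16}\,(\psi+\psi^2). \tag{5}$$

When all nonzero entries have the same magnitude, the distance is therefore at most $P_2/4\le\psi^2/8$.

## 6 Results and discussion

The proof of Theorem 3 consists of Lemma 1 in the Appendix and one variance computation. Lemma 1 replaces the Taylor expansion and the two-variable maximization of [1]. Writing the variance as a Bernoulli sum replaces the subset counting of [1, Lemma 1]. The only outside tool is Jensen's inequality.

The statement of [1, Theorem 5] leaves $C$ unspecified. Its proof yields $C\approx0.069$, which is smaller than our $1/4$, so the last bound in (4) is numerically weaker. The middle bound $\Delta/(4av_0)$ is at least as strong as that of [1] whenever $av_0\ge4\lambda^4/\gamma^2$. This holds, for example, if $\psi\ge4$ or $\sigma^2\ge\lambda^2/\gamma$.

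The constant $1/16$ in (5) is slightly below the value $0.069$ that the proof of [1, Corollary 1] provides. That corollary quotes the value $0.03$, which we do not recover here.

## 7 Conclusions

The error of the 2-GMM approximation is controlled by the ratio of the harmonic and arithmetic means of a measurement's variance, conditional on a nonempty overlap. A common lower bound on two densities makes this explicit, and it gives the approximation theorem of [1] in total variation as well as in Kolmogorov distance.

## Appendix

### Proofs of results in Section 4

We use two standard inequalities. If $m\hat q$ is binomial with parameters $m$ and $q=1-p$, and $t>0$, then $\mathbb P(|\hat q-q|\ge t)$ is at most $2e^{-2mt^2}$ (Hoeffding) and at most $2e^{-mt^2/(2pq+2t/3)}$ (Bernstein). See [14, Chapter 2].

#### Proof of Theorem 1

Almost surely, a measurement vanishes exactly when its row misses $\operatorname{supp}(x)$. Hence $m\hat q$ is binomial with parameters $m$ and $q$.

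Since $\hat k/k=\log\hat q/\log q$, the event $e(\hat k,k)\ge\epsilon$ means that $\hat q\le q^{1+\epsilon}$ or $\hat q\ge q^{1-\epsilon}$. Because $q^{1-\epsilon}-q\ge q-q^{1+\epsilon}$,

$$\{e(\hat k,k)\ge\epsilon\}\subseteq\{|\hat q-q|\ge q(1-q^\epsilon)\}.$$

Hoeffding's inequality gives (2). For $\epsilon\le1$ we have $q^\epsilon=(1-p)^\epsilon\le1-\epsilon p$, so Bernstein's inequality with $t=\epsilon pq$ gives (3).

For $\epsilon=\epsilon_\rho$ we have $1-q^\epsilon=u_\rho$, and the right side of (2) equals $2m^{-2\rho}$. If $k$ and $\gamma$ are fixed, then $u_\rho<1$ for large $m$, and the Borel–Cantelli lemma gives the last assertion. $\square$

#### Proof of Theorem 2

In all three cases $g(k)\to\infty$, so $m\to\infty$ in both parts. Since $\gamma\to0$, we have $-\log q\sim\psi$.

*Part 1.* For large $k$ we have $pq\ge m^{-2/3}$:

- In case (a), $p\to1$ and $\psi\le\frac12\log m+O(1)$, so $q\ge m^{-1/2-o(1)}$.
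- In case (b), $pq$ is bounded away from zero.
- In case (c), $q\to1$ and $p\sim\psi=\Omega(m^{-1/2})$.

By (3), therefore,

$$\mathbb P\big(e(\hat k,k)\ge m^{-1/8}\big)\le2\exp\big(-\tfrac38m^{1/12}\big)\to0 .$$

If $m\ge k$, this bound is summable in $k$, and the Borel–Cantelli lemma gives almost sure convergence.

*Part 2.* In cases (b) and (c), $q$ is bounded away from zero. Thus $u_\rho=O(g(k)^{-1/2})\to0$ for every $\rho$, and the threshold is eventually defined.

In all cases, $u_\rho\le\sqrt{\rho/\rho_0}<1$ for large $k$, so $\epsilon_\rho=O(u_\rho/\psi)$. This is $O(1/\psi)$ in case (a), $O(g(k)^{-1/2})$ in case (b), and $O(\psi^\delta)$ in case (c). Hence $\epsilon_\rho\to0$. By Theorem 1, the probability is at most $2m^{-2\rho}\to0$. $\square$

### Proofs of results in Section 5

**Lemma 1.** *Let $V>0$ be a random variable with finitely many values. Put $a=\mathbb EV$, $b=1/\mathbb E[1/V]$ and $f(\zeta)=\mathbb E\,\phi(\zeta|V)$. Then*

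$$\|f-\phi(\cdot|a)\|_{TV}\le1-\sqrt{b/a}\le\mathbb E\,\frac{(V-a)^2}{2aV}.$$

*Proof.* Let $h(\zeta)=(2\pi a)^{-1/2}e^{-\zeta^2/(2b)}$. Applying Jensen's inequality for the logarithm twice,

$$\log f(\zeta)\;\ge\;\mathbb E\log\phi(\zeta|V)\;=\;-\tfrac12\,\mathbb E\log(2\pi V)-\frac{\zeta^2}{2b}\;\ge\;\log h(\zeta).$$

Since $b\le a$, we also have $\phi(\cdot|a)\ge h$. So $f-h$ and $\phi(\cdot|a)-h$ are nonnegative, and each has integral $1-\sqrt{b/a}$. Their integrals over any set thus differ by at most this amount, which is the first inequality.

For the second, use $1-t^{-1/2}\le t^{1/2}-1\le(t-1)/2$ with $t=a/b$, and note that

$$\frac ab-1=\mathbb E\Big[\frac Va-2+\frac aV\Big]=\mathbb E\,\frac{(V-a)^2}{aV}.\qquad\square$$

#### Proof of Theorem 3

The variance of a measurement, given its overlap, is $\sigma^2+T$. Here $T=\gamma^{-1}\sum_iB_ix_i^2$, and the $B_i$ are independent Bernoulli($\gamma$) variables. Expanding the square,

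$$\mathbb ET=\|x\|^2,\qquad \mathbb ET^2=\frac1\gamma\sum_ix_i^4+\sum_{i\ne j}x_i^2x_j^2 .$$

Let $V$ have the law of $\sigma^2+T$ conditioned on the event $T>0$, which has probability $p$. This conditioning divides both moments of $T$ by $p$. Therefore

$$\mathbb EV=a,\qquad p\operatorname{Var}V=\mathbb ET^2-\frac{(\mathbb ET)^2}{p}=\Delta,\qquad V\ge v_0 .$$

The common component $q\,\phi(\cdot|\sigma^2)$ cancels, leaving

$$f_k-f_k^{\text{2-GMM}}=p\,\big(\mathbb E\,\phi(\cdot|V)-\phi(\cdot|a)\big).$$

By Lemma 1,

$$\big\|f_k-f_k^{\text{2-GMM}}\big\|_{TV}\le\frac{p\operatorname{Var}V}{2av_0}=\frac{\Delta}{2av_0}.$$

Now (4) follows from (1) and $a\ge v_0\ge\lambda^2/\gamma$. $\square$

#### Proof of Corollary 1

Let $\mu$ and $s^2$ be the mean and variance of the $k$ numbers $w_i=x_i^2/\lambda^2\in[1,R^2]$, $i\in\operatorname{supp}(x)$. Since $p-P_2=k\gamma q/(1-\gamma)$,

$$\frac{\Delta}{\lambda^4}=\frac{1-\gamma}{\gamma}\,k(\mu^2+s^2)-\frac qp\,k^2\mu^2=\frac{(1-\gamma)k}{\gamma}\Big(s^2+\frac{\mu^2P_2}{p}\Big).$$

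Also $av_0\ge\lambda^4k\mu/(p\gamma)$, so $\Delta/(av_0)\le ps^2/\mu+\mu P_2$.

Averaging $(R^2-w_i)(w_i-1)\ge0$ gives the Bhatia–Davis bound $s^2\le(R^2-\mu)(\mu-1)$. Its right side equals $(R-1)^2\mu-(\mu-R)^2$, so $s^2/\mu\le(R-1)^2$. With $\mu\le R^2$ and (4), this proves the first inequality in (5).

Markov's inequality and the union bound give $P_2\le\frac12\min\{\psi,\psi^2\}\le\frac14(\psi+\psi^2)$ and $p\le\psi$. The second inequality in (5) now follows from $R^4-R^2\ge R^2(R-1)\ge4(R-1)^2$. $\square$

## Abbreviations

2-GMM: two-component Gaussian mixture model; EM: expectation-maximization.
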